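# Exponential bounds for kernel regression with unbounded responses: exact conditions under four kinds of mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{(X_j,Y_j)\}$ be strictly stationary, with mixing coefficients at most $e^{-L(k)}$, where $L(k)/k$ is nondecreasing. Let the response $\phi(Y)$ have tail at most $e^{-U(t)}$, where $U$ is finite and nondecreasing. For each of the four standard kinds of mixing, we determine exactly which pairs $(L,U)$ guarantee Bernstein's inequality. Under Lipschitz assumptions, the same pairs are exactly those for which the kernel regression estimate obeys an exponential error bound, without truncation, for all small bandwidths. For every other pair we construct a sequence whose error probabilities are subexponential at every fixed bandwidth. Uniform and strong mixing have different thresholds, whereas $\rho$-mixing and strong mixing have the same one.

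*AMS Subject Classifications:* Primary 60F10, 62G08; Secondary 60G10, 60E15.

kernel estimates * mixing * unbounded responses * Bernstein's inequality * counterexamples

## 1. Introduction

Consider the kernel estimate $r_n$ of $r(x)=\mathscr E[\phi(Y)\mid X=x]$, $x\in\mathbb R^p$, based on a stationary sample and a bandwidth $h$. Roussas [12] obtained uniform almost sure rates for it under four kinds of mixing, allowing $\phi$ to be unbounded. His proof truncates $\phi$ at a level $B_n\uparrow\infty$ and bounds the probability of a deviation $\varepsilon$ of the truncated sum by $C\exp(-cnh^{2p}\varepsilon^2/B_n^2)$.

This requires his assumption (A3), which, for the block lengths his theorem permits, demands mixing faster than geometric. His Remark 2.1 allows for other conditions giving such bounds. It is therefore natural to ask how fast the mixing and how light the tail must be for the bound to hold with no truncation and no factor $B_n$.

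We answer this question for mixing bounds $e^{-L(k)}$ with $L(k)/k$ nondecreasing and positive tail bounds $e^{-U(t)}$. Under strong mixing or $\rho$-mixing, with $L(0)=0$, the necessary and sufficient condition is
$$\limsup_{t\to\infty}\ t\sum_{k\ge0}\frac1{\max\{U(t),L(k)\}}<\infty .$$
Under uniform mixing one keeps only the terms with $L(k)<U(t)$. Under $\psi$-mixing one keeps only the term $k=0$, which gives Cramér's condition; that case is easy and is included for comparison. Sufficiency rests on an inequality for intersections of events of unequal probabilities. Necessity rests on a stationary construction showing that this inequality is sharp.

The closest earlier results are those of Merlevède, Peligrad and Rio. In [9] they treat $L(k)=k^{\gamma_1}$ and $U(t)=t^{\gamma_2}$ when $1/\gamma=1/\gamma_1+1/\gamma_2>1$, obtaining large deviation bounds of order $\exp(-cn^\gamma)$. In [8] they treat bounded, geometrically mixing variables, with a logarithmic loss. Our criterion gives Bernstein's inequality with no loss when $1/\gamma_1+1/\gamma_2\le1$ and $\gamma_2<\infty$, the boundary included.

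Large deviations under very fast mixing were studied by Bryc [3] and by Bryc and Dembo [4]. Exponential convergence for bounded uniformly mixing sequences is in [5]. Failures of exponential convergence for unbounded observables of expanding maps appear in [11], and bounds for a median-of-means regression estimate in [7]. We know of no earlier necessary and sufficient joint condition on tail and mixing rate. Its form recalls Muckenhoupt's condition for Hardy's inequality [10].

Several devices are borrowed. Removing gaps at all scales comes from [8, 9]. Nested parity constraints were used for another purpose in [2], and markers are standard in finitary coding [6]. The concave potential in Proposition 3.1 is an instance of the Bellman function method.

## 2. Notation, definitions and assumptions

**Definition 2.1.** For a sequence $\{Z_j\}$, let $A$ range over $\sigma(Z_j,\,j\le n)$ and $B$ over $\sigma(Z_j,\,j\ge n+k)$, with $n$ arbitrary. The coefficients $\phi_1(k),\dots,\phi_4(k)$ are the least constants for which $|P(A\cap B)-P(A)P(B)|$ is always at most, respectively,
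$$\phi_1(k)P(A)P(B),\qquad \phi_2(k)P(A),\qquad \phi_3(k)[P(A)P(B)]^{1/2},\qquad \phi_4(k).$$
The maximal correlation of the two $\sigma$-fields, maximized over $n$, is denoted by $\rho(k)$.

This is the numbering of [12]. Clearly $\phi_4\le\phi_i$ for every $i$, and $\phi_3\le\rho$. For $Z_j=(X_j,Y_j)$, the estimate is $r_n=R_n/\hat f_n$, where
$$\hat f_n(x)=\frac1{nh^p}\sum_{j=1}^nK\Big(\frac{x-X_j}h\Big),\qquad R_n(x)=\frac1{nh^p}\sum_{j=1}^n\phi(Y_j)K\Big(\frac{x-X_j}h\Big).$$

**Assumptions.** An index $i\in\{1,2,3,4\}$ is fixed, and (B1) is in force throughout.

(B1) The function $L:\{1,2,\dots\}\to(0,\infty]$ is such that $L(k)/k$ is nondecreasing, and $L(0)=0$. The function $U:(1,\infty)\to(0,\infty)$ is nondecreasing.

(B2) The sequence $\{Z_j\}$ is strictly stationary, $\phi_i(k)\le e^{-L(k)}$ for $k\ge1$, and $P(|\phi(Y_1)|\ge t)\le e^{-U(t)}$ for $t>1$.

(B3) The kernel $K$ is a bounded Lipschitz probability density with $\int\|x\|K(x)\,dx<\infty$.

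(B4) The variable $\phi(Y_1)$ is integrable, $X_1$ has a density $f$, and $f$ and $rf$ are Lipschitz. Also $\inf_Jf>0$, where $J$ is a given nonempty compact set.

A real stationary sequence $\{W_j\}$ is called *admissible* if it obeys the two bounds in (B2), with $W_1$ in place of $\phi(Y_1)$. For $u>0$ put $D(u)=\min\{k\ge1:L(k)\ge u\}$ and
$$H_1(u)=\frac1u,\qquad H_2(u)=\frac{D(u)}u,\qquad H_3(u)=H_4(u)=\sum_{k\ge0}\frac1{\max\{u,L(k)\}}.$$
The last sum may be infinite. The condition to be studied is
$$\limsup_{t\to\infty}\ tH_i(U(t))<\infty. \tag{C$_i$}$$

For $v\ge u$, (B1) gives $D(v)\le\lceil D(u)v/u\rceil$. It follows that
$$H_i(u)\ge1/u,\qquad (u/v)H_i(u)\le H_i(v)\le2H_i(u)\quad(v\ge u). \tag{2.1}$$

Two known results will be used.

(F1) (See [1].) One has $\rho\le2\phi_2^{1/2}$ for any pair of $\sigma$-fields. If countably many independent sequences are joined, the joint $\rho(k)$ is the supremum of the individual ones, and the joint $\phi_2(k)$ is at most the sum of the individual ones.

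(F2) ([9, Theorem 1 and Remarks 1 and 3], with $\gamma_1=\gamma_2=1$.) Suppose the $W_j$ are centered, $\phi_4(k)\le e^{-ck}$, and $P(|W_j|>t)\le e^{1-ct}$. Then, for $m\ge4$, $x\ge2$ and some $C$ depending only on $c$,
$$P(|W_1+\dots+W_m|\ge x)\le m\exp(-\sqrt x/C)+2\exp(-x^2/(Cm)).$$

Unnumbered constants $c,C>0$ may change from line to line.

## 3. Some preliminary results

The first result says that an event of probability $e^{-u}$ contributes a multiple of $1/H_i(u)$ to the exponent of any intersection in which it occurs.

**Proposition 3.1.** *Suppose $\phi_i(k)\le e^{-L(k)}$ for all $k$. For $j$ in a finite set $S$, let $E_j\in\sigma(Z_j)$ and $P(E_j)\le e^{-u_j}$, where $5\le u_j<\infty$. Then*
$$P\Big(\bigcap_{j\in S}E_j\Big)\le\exp\Big(-2^{-11}\sum_{j\in S}\frac1{H_i(u_j)}\Big).$$

**Proof.** For $i=1$, the probability is at most $\prod2e^{-u_j}\le\exp(-\sum u_j/2)$.

For $i=2$, select a remaining index $j$ with largest $u_j$, remove all indices at distance less than $D(u_j)$ from it, and repeat. By (2.1), the indices removed with $j$, including $j$ itself, contribute at most $4u_j$ to $\sum1/H_2$. Each selected $j$ is at distance at least $D(u_j)$ from all other selected indices. Successive conditioning bounds the probability by the product of $2e^{-u_j}$ over the selected indices, which suffices.

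It remains to treat $i=4$, which covers $i=3$. Write $H=H_4$. We may assume that $H$ is finite and $S$ is nonempty. We may also assume $S=\{1,\dots,N\}$, since passing to a subsequence preserves the mixing bound.

Put $\delta=2^{-9}$, $w_j=\delta/H(u_j)$ and $w=\sum w_j$. We must prove the bound $e^{-w/4}$, which is immediate if $w<1$. Otherwise choose an integer $\kappa\ge0$ with $w/2<2^\kappa\le w$.

Lay half-open intervals of lengths $w_1,\dots,w_N$ consecutively along $[0,w)$. Let $\tau(x)$ be the index of the one containing $x$, and let $M(x)=1/w_{\tau(x)}$. Then $\tau(x)=1+\lfloor\int_0^xM\rfloor$. On $[0,2^\kappa)$, let $M_k(x)$ be the average of $M$ over the dyadic interval of length $2^k$ containing $x$. Set
$$v_k=2^{k+4},\qquad \beta_k=H(v_k)/\delta.$$
Call a dyadic interval $T$ of length $2^k$, $0\le k<\kappa$, *wide* if $M_k\ge\beta_k$ on it.

If $T$ is not wide, some $j\in\tau(T)$ has $H(u_j)<H(v_k)$, and hence $u_j>v_k$.

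If $T$ is wide, then $\int_TM\ge D(v_k)$. So $T$ contains at least $2^kM_k/(2D(v_k))$ disjoint intervals over each of which $M$ has integral $D(v_k)$. Let $\Gamma_T$ be the shortest of them. Since $H(v)-H(2v)\ge D(v)/(2v)$,
$$|\Gamma_T|\le\frac{2D(v_k)}{M_k}\le64\delta|T|\frac{\beta_k-\beta_{k+1}}{M_k}. \tag{3.1}$$

Let $\Gamma$ be the union of all the $\Gamma_T$. The function $\Psi(z,\beta)=z/(z+\beta)$ is concave in $z$, and
$$\Psi(M_k,\beta_{k+1})-\Psi(M_k,\beta_k)\ge\frac{\beta_k-\beta_{k+1}}{4M_k}\,1_{\{M_k\ge\beta_k\}}.$$
Jensen's inequality gives $\int\Psi(M_k,\beta_{k+1})\le\int\Psi(M_{k+1},\beta_{k+1})$. Thus the sum of the bounds (3.1) telescopes. As $0\le\Psi\le1$,
$$|\Gamma|\le256\,\delta\,2^\kappa=2^{\kappa-1}. \tag{3.2}$$

For a nonempty interval $I\subset[0,2^\kappa)$, put $E(I)=\bigcap_{j\in\tau(I)}E_j$. We claim that
$$P(E(I))\le\tfrac12e^{-|I\setminus\Gamma|}. \tag{3.3}$$
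For $|I|<4$ this follows from $u_j\ge5$. Otherwise take $k$ with $2^{k+2}\le|I|<2^{k+3}$, so that $v_k\ge|I|+8$. The middle half of $I$ contains a dyadic interval $T$ of length $2^k$. If $T$ is not wide, then $P(E(I))\le e^{-v_k}$, which gives (3.3).

If $T$ is wide, removing $\Gamma_T$ leaves two nonempty intervals $I',I''$ of lengths at most $3|I|/4$. Their index sets are at distance at least $D(v_k)$. By induction on the length,
$$P(E(I))\le P(E(I'))P(E(I''))+e^{-v_k}\le\tfrac14e^{-|I\setminus\Gamma|}+e^{-|I|-8}.$$
This proves (3.3). Take $I=[0,2^\kappa)$ and use (3.2). $\square$

**Proposition 3.2.** *Let $\{V_j\}$ be nonnegative and stationary, with $\phi_i(k)\le e^{-L(k)}$. Suppose that for each integer $y\ge y_0$ there is $u_y\in(0,\infty)$ with*
$$P(V_1\ge y)\le e^{-u_y},\qquad yH_i(u_y)\le A.$$
*Then $\mathscr E\exp(c\sum_{j\le n}V_j)\le e^{Cn}$, where $c,C$ depend only on $A$ and $y_0$.*

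**Proof.** We may take $y_0$ to be an integer exceeding $5A$, so that $u_y\ge5$ by (2.1). Put $N_j=\lfloor V_j\rfloor1_{\{V_j\ge y_0\}}$ and $c=2^{-12}/A$. By Proposition 3.1, every possible value $(y_1,\dots,y_n)$ of $(N_1,\dots,N_n)$ has probability at most $\exp(-2c\sum y_j)$. Hence
$$\mathscr E\exp\Big(c\sum N_j\Big)\le(1-e^{-c})^{-n}.$$
Finally, $V_j\le N_j+y_0$. $\square$

Applying this to block sums yields Bernstein's inequality.

**Proposition 3.3.** *Under* (C$_i$), *there are $c,C$, depending only on $L$ and $U$, such that the partial sums $S_n$ of every admissible sequence satisfy*
$$P(|S_n-\mathscr ES_n|\ge x)\le C\exp\Big(-\frac{cx^2}{n+x}\Big),\qquad n\ge1,\ x>0. \tag{3.4}$$

**Proof.** By (C$_i$) and (2.1), for all large $t$ we have $tH_i(U(t))\le A$ and $U(t)\ge t/A$. In particular $\mathscr E|W_1|\le C$. After replacing $U(t)$ by $U(t/2)$ for large $t$ and adjusting $A$, we may assume $\mathscr EW_1=0$.

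We first show that, for suitable $c_1$ and $y_0$,
$$P(|S_m|\ge y\sqrt m)\le e^{-c_1y},\qquad y\ge y_0,\ m\ge1. \tag{3.5}$$
Proposition 3.2, applied to $|W_j|$, bounds this probability by $\exp(Cm-cy\sqrt m)$. That settles the range $y\ge C_1\sqrt m$, for some $C_1$.

For $y_0\le y<C_1\sqrt m$, use (F2) with $x=y\sqrt m$. Here $\sqrt x\ge y/\sqrt{C_1}$ and $\sqrt x\ge\sqrt{y_0}\,m^{1/4}$. Taking $y_0$ large ensures $m\ge4$ and absorbs the factor $m$. This proves (3.5).

Now fix $m$ and put $T_a=m^{-1/2}|S_{am}-S_{(a-1)m}|$. The odd-numbered $T_a$ obey the mixing bound with $L(km)$ in place of $L(k)$, and so do the even-numbered ones. This function satisfies (B1), and its $H$-function obeys
$$H_i^{(m)}(u)\le1/u+H_i(u)/m.$$

We verify the hypothesis of Proposition 3.2 uniformly in $m$, enlarging $y_0$ if necessary. For $y_0\le y\le m$, take $u_y=c_1y\ge1$. Then $yH_i^{(m)}(u_y)\le1/c_1+2H_i(1)$, and $H_i(1)$ is finite by (C$_i$).

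For $y\ge y_0$ with $y>m$, put $t=y/\sqrt m\ge\sqrt y$. Then
$$P(T_1\ge y)\le me^{-U(t)}\le e^{-U(t)/2}.$$
So we may take $u_y=\max\{c_1y,U(t)/2\}$, and (2.1) gives $yH_i^{(m)}(u_y)\le1/c_1+4A$.

Apply Proposition 3.2 to the odd and the even complete blocks, and (3.5) to the incomplete block. This gives
$$P(|S_n|\ge x)\le C\exp(C_2n/m-c_2x/\sqrt m)$$
for every $m\ge1$. The choice $m=\lceil(2C_2n/(c_2x))^2\rceil$ yields (3.4). $\square$

The next result shows that the exponent in Proposition 3.1 is sharp, up to an absolute factor, when all $u_j$ equal $u$ and $H_i(u)\le1$.

**Proposition 3.4.** *Let $u>0$ and $\lambda\ge\max\{1,1/H_i(u)\}$. There is a stationary $\{0,1\}$-valued sequence $\{\xi_j\}$ with $P(\xi_1=1)\le e^{-u}$ and*
$$\liminf_{n\to\infty}n^{-1}\log P(\xi_1=\dots=\xi_n=1)\ge-2^{16}\lambda. \tag{3.6}$$
*It is independent if $i=1$. It has $\phi_2(k)\le e^{-\lambda-L(k)}$ if $i=2$, and $\rho(k)\le e^{-L(k)}$ if $i=3$ or $4$.*

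**Proof.** For $i=1$, take independent variables with mean $e^{-u}$.

*Step 1: the basic sequence.* Put $D=D(u)$ and $\varepsilon_0=20(\lambda+u/D)$. Let $\eta_j$, $j\in\mathbb Z$, be independent Bernoulli variables with mean $e^{-\varepsilon_0}$, and set
$$\xi_j=\eta_{j-D+1}\cdots\eta_j. \tag{3.7}$$
Then $\phi_2(k)=0$ for $k\ge D$.

Let $k<D$. Outside the event $\{\eta_1=\dots=\eta_k=1\}$, the future $(\xi_j)_{j\ge k}$ coincides with a function of $(\eta_j)_{j\ge1}$. That event and that function are jointly independent of $(\xi_j)_{j\le0}$. Moreover (B1) gives $L(k)\le2ku/D$. Therefore
$$\phi_2(k)\le e^{-\varepsilon_0k}\le e^{-20\lambda-10L(k)}. \tag{3.8}$$
For $i=2$ we have $\varepsilon_0\le40\lambda$, and the proof is complete.

From now on $i\ge3$. We keep (3.7), but generate $\eta$ by a succession of local maps, each making long runs more probable.

*Step 2: parameters.* Let $b_0$ be the power of two in $[D,2D)$, and put $b_l=2^lb_0$. As long as $\varepsilon_{l-1}>2^{15}\lambda$, define level $l$ as follows. Put $x_l=\varepsilon_{l-1}b_l$, and let $m_l$ be the least power of two with
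$$m_lx_l\ge640L(4b_l).$$
If $L(4b_l)=\infty$ or $m_l>b_l$, call the level *idle*, and put $q_l=1$ and $\varepsilon_l=\varepsilon_{l-1}$. Otherwise call it *active*, and put
$$q_l=\lfloor e^{x_l/4}\rfloor,\qquad \varepsilon_l=\varepsilon_{l-1}-\frac{\log q_l}{m_lb_l}.$$

If there is any level at all, then $u/D>\lambda$, so $\varepsilon_0\le40u/D$. By (B1), $20b_l\le x_l\le10L(4b_l)$. Whenever $m_l$ is finite, it follows that $m_l\ge64$ and $m_lx_l<1280L(4b_l)$. At active levels, $\log q_l\ge x_l/5\ge8$. Also $x_{l+1}\ge3x_l/2$, whence
$$\Delta_l:=\sum_{s\le l}\log q_s\le x_l. \tag{3.9}$$

We check that the procedure stops. At an active level,
$$\frac1{\varepsilon_l}-\frac1{\varepsilon_{l-1}}\ge\frac{b_l}{5m_lx_l}\ge\frac{b_l}{6400L(4b_l)}.$$
At an idle level, $b_l/L(4b_l)\le1280/(\varepsilon_{l-1}b_l)$. If every $\varepsilon_l$ exceeded $2^{15}\lambda$, we would obtain
$$H_4(u)\le\frac{16D}u+4\sum_{l\ge1}\frac{b_l}{L(4b_l)}\le\frac{640+4(6400+1280)}{2^{15}\lambda}<\frac1\lambda,$$
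a contradiction. So it stops at some $N\ge0$, with $\varepsilon_N\le2^{15}\lambda$.

*Step 3: the maps.* We define inductively:

- standard probability spaces $(\Omega_l,\mu_l)$;
- "good" sets $G_j^l\subset\Omega_l$, $j\in\mathbb Z$, periodic in $j$ with period $b_l^2$;
- maps $\Phi_l:\Omega_l^{\mathbb Z}\to\Omega_{l-1}^{\mathbb Z}$ that commute with the shift.

Write $c_l(I)=-\sum_{j\in I}\log\mu_l(G_j^l)$. For intervals $I$ made up of blocks $[ab_l,(a+1)b_l)$, we shall maintain
$$-\Delta_l\le c_l(I)-\varepsilon_l|I|\le\Delta_l+|I|\sum_{s=1}^l\frac{1+10\log b_s}{b_s}. \tag{3.10}$$
Start with $\Omega_0=\{0,1\}$, $\mu_0\{1\}=e^{-\varepsilon_0}$ and $G_j^0=\{1\}$. At an idle level nothing changes, and $\Phi_l$ is the identity.

At an active level write $b,m,q$ for $b_l,m_l,q_l$. For $0\le a<b$, let
$$\mathscr G_a=\prod_{ab\le j<(a+1)b}G_j^{l-1},\qquad \pi_a=\mu_{l-1}^{\otimes b}(\mathscr G_a).$$
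By (3.9) and (3.10), $0<q\pi_a\le1$.

A letter with law $\mu_l$, placed at site $j$, consists of the following independent components:

- a mark, present with probability $1/b$;
- a label $a_j$, uniform on $\{0,\dots,b-1\}$;
- variables $V_j,V_j'$, uniform on $[0,1]$;
- elements $y_{j,0},\dots,y_{j,m}$ of $\mathbb Z/q\mathbb Z$. These are uniform, except that $y_{j,0}$ and $y_{j,m}$ are each set to $0$ with probability $b^{-4}$ and are otherwise drawn uniformly.

Put
$$e_{j,s}=1_{\{y_{j,s}=y_{j+b,s+1}\}},\qquad 0\le s<m.$$
An interval $[j,j+b)$ is *selected* if its only mark is at $j$. Selected intervals are disjoint.

On a selected interval with $a_j=a$, the output of $\Phi_l$ is drawn, by means of $V'_j$, from
$$\mu_{l-1}^{\otimes b}(\,\cdot\mid\mathscr G_a)\quad\text{if }e_{j,\,a\bmod m}=1\text{ and }V_j\le q\pi_a,$$
and from $\mu_{l-1}^{\otimes b}(\,\cdot\mid\mathscr G_a^c)$ otherwise. At an uncovered site $j$, the output is drawn from $\mu_{l-1}$ by means of $V'_j$. Each output letter depends only on input letters within distance $b$.

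If $b\nmid j$, let $G_j^l$ be the event that there is no mark. If $j\equiv ab\pmod{b^2}$ with $0\le a<b$, put $s=a\bmod m$. Then $G_j^l$ requires a mark, $a_j=a$, $V_j\le q\pi_a$ and $y_{j,s}=0$. When $s=0$ it also requires $y_{j,m}=0$.

For the block $I$ starting at such a $j$, multiplying the probabilities gives
$$0\le c_l(I)-c_{l-1}(I)+1_{\{s=0\}}\log q\le1+10\log b.$$
Every $m$th block has $s=0$, so (3.10) follows. Moreover, if all input letters within distance $b$ of a site are good, then the output letter there is good.

Let $\omega^N$ be independent letters with law $\mu_N$, and put $\omega^{l-1}=\Phi_l(\omega^l)$. Define $\xi$ by (3.7) with $\eta=\omega^0$. This sequence is stationary, and
$$\xi_j\text{ depends on }\omega^l\text{ only at sites at distance less than }2b_l\text{ from }j. \tag{3.11}$$
If $\omega^N$ is good on $[-2b_N,n+2b_N]$, then $\xi_1=\dots=\xi_n=1$. The sum in (3.10) is less than $15$, so (3.6) holds.

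*Step 4: removing the constraints near the origin.* At an active level, the variables $e_{j,s}$ split into *chains* $(e_{j+sb,s})_{0\le s<m}$. A chain uses sites in $[j,j+b^2]$, and different chains use different $y$-variables.

Let $Q$ be the law of a chain when the input letters are independent with law $\mu_l$. Let $Q_0$ be the law of $m$ independent Bernoulli variables with mean $1/q$. If either end variable of the chain is drawn uniformly, its law is $Q_0$.

If both ends are set to $0$, any $m-1$ coordinates still have their $Q_0$-law, and all $m$ equal $1$ with probability $q^{1-m}$. The difference between this law and $Q_0$ has vanishing $(m-1)$-dimensional marginals. Its modulus on $\{0,1\}^m$ is therefore constant. Hence
$$Q\ge(1-b^{-8})Q_0,\qquad |Q\{e\}-Q_0\{e\}|\le q^{1-m}\quad\text{for all }e. \tag{3.12}$$

Call a random element of $\Omega_l^{\mathbb Z}$ *clean* if its parts to the left of, inside, and to the right of $[-4b_l^2,4b_l^2]$ are independent, and the inside letters are independent with law $\mu_l$. Thus $\omega^N$ is clean. Idle levels preserve cleanness.

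Suppose the input at an active level is clean. Each chain lying inside the window then has law $Q$, and is independent of all the other variables used by $\Phi_l$. Replace these chains, at most $9b^2$ in number, one at a time by independent vectors with law $Q_0$.

We claim that the resulting output is clean. Its window is $[-b^2,b^2]$. Condition on all marks and labels, and consider the selected intervals and uncovered sites meeting that window. Their $e$-variables have all been replaced. So each such interval uses $\mathscr G_a$ with probability exactly $\pi_a$, and its output has law $\mu_{l-1}^{\otimes b}$. The outputs on these intervals and sites are independent of one another and of all remaining outputs. Thus the inside letters have the product law and are independent of the outside.

The left part of the output is a function of input letters and replacement variables at negative sites, and the right part of those at positive sites. These two parts are therefore independent, which proves the claim.

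The replacements can thus be made at levels $N,N-1,\dots$ in turn. Since $\sum_l9b_l^{-6}<1/2$, (3.12) shows that every intermediate law of $\xi$ is at most twice its original law.

*Step 5: the mixing bound.* Fix $k\ge1$. Let $l_0$ be the largest $l\le N$ with $4b_l\le k$, or $0$ if there is none. Make the replacements at all levels above $l_0$, and write $P'$ and $\mathscr E'$ for the resulting law and expectation.

Let $F$ and $F'$ be bounded functions of $(\xi_j)_{j\le0}$ and $(\xi_j)_{j\ge k}$, respectively, with $\mathscr EF^2\le1$ and $\mathscr EF'^2\le1$. Consider one replacement at level $l$, with all other variables fixed. By (3.11), $F$ uses chain coordinates only at sites below $b$, and $F'$ only at sites above $-2b$. They therefore use $d$ and $d'$ coordinates, where $d+d'\le m+3$.

Every configuration of $d$ coordinates has $Q_0$-probability at least $q^{-d}$. Hence $\sum_eF(e)^2\le2^mq^d\int F^2dQ_0$, and similarly for $F'$. By (3.12) and the Cauchy–Schwarz inequality,
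$$\Big|\int FF'\,d(Q-Q_0)\Big|\le2^mq^{3-m/2}\Big(\int F^2dQ_0\int F'^2dQ_0\Big)^{1/2}.$$
Step 2 gives
$$2^mq^{3-m/2}\le q^{-m/4}\le e^{-mx_l/20}\le e^{-L(4b)-20b}.$$
Integrate over the other variables and sum over all replacements. Since $L(4b_l)\ge\max\{u,L(k)\}$ for $l>l_0$,
$$|\mathscr EFF'-\mathscr E'FF'|\le\sum_{l_0<l\le N}18b_l^2e^{-L(4b_l)-20b_l}\le\tfrac1{10}e^{-\max\{u,L(k)\}}. \tag{3.13}$$

If $k\ge4b_{l_0}$, cleanness and (3.11) make $F$ and $F'$ independent under $P'$. Otherwise $l_0=0$ and $\eta$ is clean, so the argument for (3.8) applies to this past and future. In both cases, (F1) and the bound $P'\le2P$ give $|\mathrm{Cov}'(F,F')|\le\frac12e^{-L(k)}$.

Suppose now that $\mathscr EF=\mathscr EF'=0$. Applying (3.13) with one function equal to $1$ bounds $|\mathscr E'F|$ and $|\mathscr E'F'|$ by $\frac1{10}e^{-L(k)}$. Altogether $|\mathscr EFF'|\le e^{-L(k)}$, that is, $\rho(k)\le e^{-L(k)}$.

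Finally, (3.13) with $k=1$, $F=\xi_0$ and $F'=1$ gives
$$P(\xi_0=1)\le e^{-\varepsilon_0D}+\tfrac1{10}e^{-u}\le e^{-u}.\qquad\square$$

## 4. Main result and concluding remarks

**Theorem 4.1.** *Fix $i\in\{1,2,3,4\}$, and assume* (B1) *and* (B3). *The following are equivalent.*

(a) *Condition* (C$_i$) *holds.*

(b) *Inequality* (3.4) *holds for all admissible sequences, with common constants.*

(c) *For every $\{Z_j\}$ and $\phi$ satisfying* (B2) *and* (B4), *there are $c,C>0$ such that*
$$P\Big(\sup_{x\in J}|r_n(x)-r(x)|>\varepsilon\Big)\le C(\varepsilon h^{p+1})^{-p}\exp(-cnh^{2p}\varepsilon^2) \tag{4.1}$$
*for all $n\ge1$, $0<\varepsilon\le1$ and $0<h\le c\varepsilon$. A vanishing denominator counts as an error.*

*If* (C$_i$) *fails, there is a model satisfying* (B2) *and* (B4), *with independent normal $X_j$, constant $r$, and all moments of $\phi(Y_1)$ finite, such that*
$$\lim_{n\to\infty}n^{-1}\log P(\hat f_n(x)>0,\ r_n(x)\ge M)=0 \tag{4.2}$$
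*for all fixed $x\in\mathbb R^p$, $h>0$ and $M>0$. For $i=3,4$, this model has $\rho(k)\le e^{-L(k)}$.*

**Proof.** Proposition 3.3 shows that (a) implies (b).

Assume (b). Put $K_j=K((x-X_j)/h)/\sup K$. The sequences $K_j$, $\phi(Y_j)K_j$ and $|\phi(Y_j)|$ are admissible. Outside an event of probability $Ce^{-cn}$, the average of the $|\phi(Y_j)|$ is at most $\mathscr E|\phi(Y_1)|+1$. Then $R_n$ and $\hat f_n$ have Lipschitz constants at most $Ch^{-p-1}$.

Let $\theta>0$ be a small constant, and take a net in $J$ of mesh $\theta\varepsilon h^{p+1}$ with at most $C(\theta\varepsilon h^{p+1})^{-p}$ points. At each of them, (3.4) shows that $R_n$ and $\hat f_n$ are within $\theta\varepsilon$ of their means, except with probability $C\exp(-c\theta^2nh^{2p}\varepsilon^2)$. By (B3) and (B4), these means are within $Ch$ of $rf$ and $f$.

Thus, for $h\le\theta\varepsilon$ and outside the exceptional events,
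$$\sup_J|R_n-rf|+\sup_J|\hat f_n-f|\le C\theta\varepsilon.$$
Since $\inf_Jf>0$ and $r$ is bounded on $J$, a small enough $\theta$ gives (c).

Suppose finally that (C$_i$) fails. By (2.1), there are increasing integers $t_\nu\ge4\nu^2$ with $t_\nu H_i(U(t_\nu))\ge2\nu$. Put
$$u_\nu=\max\{2U(t_\nu),\sqrt{t_\nu}\},\qquad \lambda_\nu=t_\nu/\nu.$$
Again by (2.1), $\lambda_\nu\ge\max\{\nu,1/H_i(u_\nu)\}$. Take independent sequences $\xi^{(\nu)}$ from Proposition 3.4 with these parameters, and set $W_j=\sup_\nu t_\nu\xi_j^{(\nu)}$.

Since $u_\nu\ge U(t_\nu)+\nu$,
$$P(W_1\ge t)\le\sum_{\nu:\,t_\nu\ge t}e^{-u_\nu}\le e^{-U(t)}.$$
Since $u_\nu\ge\sqrt{t_\nu}$, all moments of $W_1$ are finite. The required mixing bound follows from (F1), or from independence when $i=1$.

Let the $X_j$ be standard normal vectors and the $V_j$ uniform on $[0,1)$, all independent of one another and of the $\xi^{(\nu)}$. Put $Y_j=W_j+V_j$ and $\phi(y)=\lfloor y\rfloor$. Then (B2) and (B4) hold, with $r\equiv\mathscr EW_1$.

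Fix $x,h,M$. The probability that $\hat f_n(x)>0$ is bounded away from zero. Given that event, $r_n(x)$ is an average of the $W_j\ge0$ with exchangeable weights, independent of the $\xi^{(\nu)}$.

For large $\nu$, put $s=\lfloor t_\nu/M\rfloor$. The set $\{1,\dots,n\}$ is covered by $s$ subsets of size $\lceil n/s\rceil$. So, with conditional probability at least $1/s$, the first $\lceil n/s\rceil$ weights total at least $1/s$. If also $\xi^{(\nu)}_j=1$ at these indices, then $r_n(x)\ge M$.

By (3.6), the lower limit in (4.2) is at least $-2^{16}\lambda_\nu/s$. This tends to $0$ as $\nu\to\infty$, which proves (4.2). Taking $x\in J$, $M=\mathscr EW_1+2$, $\varepsilon=1$ and a small fixed $h$ shows that (c) fails. $\square$

**Remark 4.1.** Computing the $H_i$ gives the following exact conditions, for finite parameters $\gamma_1\ge1$ and $\gamma_2,b,\gamma>0$.

| $L(k)$ | $U(t)$ | $i=1$ | $i=2$ | $i=3,4$ |
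|---|---|---|---|---|
| $k^{\gamma_1}$ | $t^{\gamma_2}$ | $\gamma_2\ge1$ | $1/\gamma_1+1/\gamma_2\le1$ | $1/\gamma_1+1/\gamma_2\le1$ |
| $k\log^b(k+1)$ | $\exp(t^\gamma)$ | always | $\gamma b\ge1$ | $\gamma(b-1)\ge1$ |

In the first row, Gaussian tails require exactly $\gamma_1\ge2$ when $i\ge2$. The second row separates uniform mixing from $\rho$-mixing and strong mixing.

**Remark 4.2.** Assumption (A3) of [12] cannot substitute for (C$_4$). Take $L(k)=k^2$ and $U(t)=t^{3/2}$. The model of Theorem 4.1 meets all the distributional assumptions of [12], including (A3) with block length $\lfloor n^{2/5}\rfloor$, and its response has exponential moments of every order. Yet (4.1) fails. By a diagonal choice in (4.2), it also fails along some sequence $h_n\downarrow0$.

**Remark 4.3.** The necessity statement concerns the estimate $r_n$ itself, and a bound valid for all small bandwidths. It does not say that (C$_i$) is needed for almost sure consistency, for a prescribed rapidly decreasing bandwidth sequence, or for trimmed estimates. The power $h^{2p}$ in (4.1) is that of [12], and its optimality is not claimed.
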